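# Two Attention Blocks Suffice for Optimal In-context Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained generative model can be steered to a new task by a few demonstrations. Fu et al. (2026) proved that a Diffusion Transformer (DiT) of polynomial size learns the resulting posterior-predictive distribution from finitely many episodes, and hence attains the minimax rate $\sqrt{\log n/n}$ in the prompt length. We give a short proof with the same assumptions, training objective, sampler and error bound. We treat the task and the clean output as one latent variable, so that the denoiser is a single softmax average, computed by two attention blocks. We then bound each sampler step by the Gaussian log-Sobolev inequality, and these bounds telescope. The proof needs no approximation of diffused densities, no entropy-dissipation identity and no stochastic calculus.

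## 1 Introduction

In in-context generation, a model sees $n$ examples from an unknown task and must sample an output for a new query. Several tasks may fit the examples, so the natural target is the posterior-predictive distribution. Fu et al. (2026) showed that a pretrained DiT learns to sample this distribution without knowing the task family or its prior.

Their proof writes the score as a ratio of posterior averages of diffused densities and their gradients. It estimates derivatives of these functions, approximates them on overlapping time intervals, routes them through four attention blocks, and approximates the division. Task discretization is controlled by entropy dissipation. The sampler is analyzed by time reversal, a localized Girsanov theorem and Itô's formula for the score.

We prove the same theorem from three observations.

- **One softmax can infer the task and denoise the output.** With one token for each pair of a task and a clean output, the attention logit is the log posterior weight. Attention then performs the Gaussian integration and the division. The only unknown function to approximate is the original log density.
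- **An exponentially small prior floor is affordable.** The floor enters the network through its logarithm. It can therefore be small enough to be negligible for every prompt, and discretization becomes a pointwise estimate on logits.
- **The sampler can be analyzed one step at a time.** A true reverse transition is a Gaussian tilted by the noised density. The Gaussian log-Sobolev inequality bounds its divergence from the sampler's transition directly by a difference of scores.

Section 2 describes the setting, Section 3 states the guarantees, and Section 4 discusses their scope. The appendices give complete proofs and invoke no result of Fu et al.

### 1.1 Related Work

*(A) In-context generation.* The model, estimator, randomized sampler and statements in Section 3 are due to Fu et al. (2026), whose proof is the only earlier one we know. We keep their ideas of pooling log likelihoods by attention, using latent tokens with a floored prior, and averaging over a shifted time grid. Appendices B and D shorten their versions of classical arguments: Bernstein's inequality on a net, an information bound in the style of Yang and Barron (1999), and Assouad's method (Tsybakov, 2009). Our main changes are in Appendices A and C.

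*(B) Attention as a denoiser.* The link between softmax attention and posterior-mean denoising is known; see Smart et al. (2025), Rosu et al. (2025), Adibi et al. (2026) and Gabet et al. (2026). We apply it jointly to the task and the output. Our ReLU interpolants are the standard simplicial ones used by Yarotsky (2018), described through the threshold rounding familiar from the Lovász extension.

*(C) Diffusion sampling.* Benton et al. (2024) use the martingale structure of the denoiser to bound the discretization error of the exponential integrator through Girsanov's theorem. Reeves and Pfister (2025) analyze a related sampler entirely in discrete time, using the KL chain rule, the I-MMSE identity and a telescoping sum; see also Wainwright (2026). We follow their chain-rule-and-telescoping plan. The log-Sobolev inequality replaces the I-MMSE calculation and applies directly to the sampler needed here.

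## 2 Setup and Diffusion Transformer

### 2.1 Data-generating process

Fix dimensions $d_\theta,d_z\ge1$ and $d_x\ge0$, and put $d=d_x+d_z$. The case $d_x=0$ gives sample-only prompts, and $d_x\ge1$ gives input–output prompts.

**Definition 2.1 (Episode).** A *model* consists of densities $g_\theta$ on $[0,1]^d$, indexed by $\theta\in[0,1]^{d_\theta}$, and an arbitrary Borel prior $\Pi$ on the indices. Draw $\Theta\sim\Pi$, then draw $U_1,\dots,U_{n+1}$ independently from $g_\Theta$. Write $U_{n+1}=(X_\star,Z_0)$. The prompt is $H_n=(U_{1:n},X_\star)$ and the target is $Z_0$.

A realized prompt is written $h=(c_1,\dots,c_n,x)$. Pretraining observes $N$ independent copies of $(H_n,Z_0)$.

### 2.2 Risk decomposition

Let $P(\cdot\mid H_n)$ and $P(\cdot\mid H_n,\Theta)$ be the conditional laws of $Z_0$. The risk of a probability kernel $Q$ is
$$\mathcal R_n(Q)=\mathbb E\,\mathrm{TV}\big(Q(\cdot\mid H_n),P(\cdot\mid H_n,\Theta)\big).$$
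The expectation is over a fresh episode, with any training run held fixed. The triangle inequality gives
$$\mathcal R_n(Q)\le \mathbb E\,\mathrm{TV}\big(Q(\cdot\mid H_n),P(\cdot\mid H_n)\big)+\mathcal R_n(P).\tag{1}$$

### 2.3 Architecture

**Forward process.** Let $(Z_t)$ be the Ornstein–Uhlenbeck process started at $Z_0$. At each time,
$$Z_t=\alpha_tZ_0+\sigma_t\xi,\qquad \alpha_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},$$
with $\xi$ standard Gaussian and independent of the episode. Let $p_t(\cdot\mid h)$ be its conditional density. Differentiating the Gaussian kernel gives Tweedie's formula for the scaled score $f^\star=\sigma_t\nabla\log p_t$:
$$f^\star(z,t,h)=\mathbb E[-\xi\mid Z_t=z,H_n=h]=\frac{\alpha_t\,\mathbb E[Z_0\mid Z_t=z,H_n=h]-z}{\sigma_t}.\tag{2}$$

**DiT classes.** We use the architecture of Fu et al. (2026, Section 2.3). ReLU networks encode each $c_i$ and the triple $(x,z,t)$ as tokens in $\mathbb R^D$, and auxiliary tokens are appended. An attention block updates a token $q$, whose fixed mask selects tokens $k_1,\dots,k_J$, by
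$$q\longmapsto q+W_OW_V\sum_j \operatorname{softmax}_j\!\Big(\frac{\langle W_Qq,W_Kk_j\rangle}{\sqrt D}\Big)\,k_j.$$
After the blocks, a fixed ReLU readout is applied to the output token. Its value is passed through $\mathrm{clip}_R$, the projection onto the Euclidean ball of radius $R$, to give $f(z,t,h)$. The trainable parameters are designated encoder coefficients, prior logits and the attention matrices.

Fu et al. allow four blocks, each followed by a fixed token-wise affine–ReLU map. We use two blocks and identity token-wise maps.

### 2.4 Training and reverse sampling

For $0<t_0<T$, define
$$u(t)=\int_{t_0}^t\frac{dr}{\sigma_r^2}=\frac12\log\frac{e^{2t}-1}{e^{2t_0}-1},\qquad A=u(T).$$

**Pretraining.** For each episode, independently draw a Gaussian $\xi$ and a time $\tau$ with density $1/(A\sigma_t^2)$ on $[t_0,T]$, and form $Z_\tau=\alpha_\tau Z_0+\sigma_\tau\xi$. The estimator $\hat f$ minimizes
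$$\frac AN\sum_{e=1}^N\big\|f(Z_{\tau_e}^{(e)},\tau_e,H_n^{(e)})-\mathrm{clip}_R(-\xi^{(e)})\big\|^2$$
over the DiT class, up to an additive gap $\varepsilon_{\rm opt}$. The integrated score error is
$$\mathcal E(f)=\int_{t_0}^T\mathbb E\|(f-f^\star)(Z_t,t,H_n)\|^2\,\frac{dt}{\sigma_t^2}.$$

**Sampling.** Fix an integer $M\ge2A$ and put $\eta=A/M$. Draw $\omega$ uniformly from $(0,1)$, and define $t_1<\dots<t_M$ by $u(t_j)=(j-\omega)\eta$. Start from $\hat Z_M\sim\mathcal N(0,I)$. With $\Delta_j=t_j-t_{j-1}$ and independent standard Gaussians $\xi_j$, iterate
$$\hat Z_{j-1}=e^{\Delta_j}\hat Z_j+2(e^{\Delta_j}-1)\frac{\hat f(\hat Z_j,t_j,h)}{\sigma_{t_j}}+\sqrt{e^{2\Delta_j}-1}\,\xi_j.\tag{3}$$
Let $\hat P(\cdot\mid h)$ be the law of the projection of $\hat Z_0$ onto $[0,1]^{d_z}$, averaged over $\omega$.

## 3 Theoretical Guarantees

We bound the two terms in (1) in turn. For $k=\lceil\beta\rceil-1$, the $C^\beta$ norm is the largest sup norm of a derivative of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of a derivative of order $k$.

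**Assumption 3.1 (Positive Hölder task densities).** For fixed $\beta>0$, $L_\beta>1$, $\underline p,\beta_\theta\in(0,1]$ and $H_\theta\ge0$, all $\theta,\theta'$ satisfy
$$g_\theta\ge\underline p,\qquad \|g_\theta\|_{C^\beta}\le L_\beta,\qquad \|g_\theta-g_{\theta'}\|_\infty\le H_\theta\|\theta-\theta'\|^{\beta_\theta}.$$

Constants, including those in $\lesssim$, depend only on these five numbers, the dimensions and the constant in the optimization gap. *Polynomial* means at most $C(n/\varepsilon)^C$.

Put $\gamma=\min\{\beta,\beta_\theta\}\le1$. The upper bounds use only the following consequence of the assumption: $g_\theta(c)$ and $\log g_\theta(c)$ are bounded and jointly $\gamma$-Hölder in $(\theta,c)$, with uniform constants.

### 3.1 Pretraining learns the posterior predictive

For $0<\varepsilon\le1/2$, set
$$t_0=\varepsilon^{2/\gamma},\qquad T=\log(e/\varepsilon),\qquad R=4\sqrt T.\tag{4}$$
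Then $1\le T-t_0\le A\lesssim T$, and $\sigma_t^2\ge t_0$ for $t\ge t_0$. In particular, $M\ge2A$ is exactly the admissibility condition of Fu et al.

**Theorem 3.1 (Posterior-predictive generation).** *Let $n\ge2$ and $0<\varepsilon\le1/2$, and use (4). There is a DiT class $\mathcal F$, common to all models satisfying Assumption 3.1, with the following properties. Its number $N_{\rm par}$ of trainable parameters, its number of stored coefficients and its forward-pass cost are polynomial. For each such model, each $N\ge1$, $M\ge2A$ and $\delta\in(0,1)$, and any gap $\varepsilon_{\rm opt}\lesssim\varepsilon^2$, with probability at least $1-\delta$ over pretraining,*
$$\mathbb E\,\mathrm{TV}\big(\hat P(\cdot\mid H_n),P(\cdot\mid H_n)\big)\lesssim\varepsilon+\log(e/\varepsilon)\sqrt{\frac{N_{\rm par}\log(en/\varepsilon)+\log(2/\delta)}{N}}+\frac{\log(e/\varepsilon)}{\sqrt M}.$$

The error is therefore $O(\varepsilon)$ when
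$$N\gtrsim \varepsilon^{-2}T^2\big(N_{\rm par}\log(en/\varepsilon)+\log(2/\delta)\big),\qquad M\gtrsim\varepsilon^{-2}T^2.\tag{5}$$

**The denoiser is an attention average.** Let $w=(\theta,y)$ denote a task together with a clean output. Let $\nu$ be the product of $\Pi$ and Lebesgue measure on $[0,1]^{d_z}$. Bayes' rule gives
$$\mu:=\mathbb E[Z_0\mid Z_t=z,H_n=h]=\frac{\int y\,e^{\ell(w)}\,\nu(dw)}{\int e^{\ell(w)}\,\nu(dw)},\tag{6}$$
where
$$\ell(w)=\sum_{i=1}^n\log g_\theta(c_i)+\log g_\theta(x,y)+\big\langle F(z,t),(y,\|y\|^2)\big\rangle,\qquad F(z,t)=\Big(\frac{\alpha_tz}{\sigma_t^2},-\frac{\alpha_t^2}{2\sigma_t^2}\Big).$$
Our first block forms the sum over $i$, and the second evaluates (6) on a grid. The readout applies the known map $V(\mu,z,t)=(\alpha_t\mu-z)/\sigma_t$ from (2).

**The sampling errors telescope.** Let $\Phi_t\in[0,d_z]$ be the second moment of the scaled score. Apart from score error, the step from $t_j$ to $t_{j-1}$ costs at most $4\eta(\Phi_{t_{j-1}}-\Phi_{t_j}+4\eta d_z)$ in KL divergence. The total is $O(A^2/M)$, and no derivative of the score is needed.

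### 3.2 The information in a finite prompt

**Theorem 3.2 (Finite-prompt rate).** *Every model satisfying Assumption 3.1 has $\mathcal R_n(P)\lesssim\sqrt{\log n/n}$ for $n\ge2$. If $H_\theta>0$ and $\underline p<1$, then for every large $n$ some such model has $\inf_Q\mathcal R_n(Q)\gtrsim\sqrt{\log n/n}$, even when $Q$ may depend on the model.*

### 3.3 Minimax optimality of the pretrained DiT

**Corollary 3.3.** *For large $n$, take $\varepsilon=\sqrt{\log n/n}$ in Theorem 3.1, and let $N,M$ satisfy (5). Then $\mathcal R_n(\hat P)\lesssim\sqrt{\log n/n}$ with probability at least $1-\delta$. For $\delta=1/n$, this also holds in expectation over training, uniformly over models. If $H_\theta>0$ and $\underline p<1$, no learning rule has a smaller worst-case order, whatever its number of pretraining episodes.*

## 4 Conclusion and Discussion

The guarantees of Fu et al. follow from a softmax perturbation bound, bounded least-squares regression and a one-step log-Sobolev estimate.

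**The shorter proof uses a different network.** Their theorem asserts the existence of a DiT class, and we exhibit another class within the same architecture. In their scalar benchmark, ours needs $\widetilde O(n^4)$ trainable parameters instead of $\widetilde O(n^5)$, with the same storage and forward-pass orders (Appendix C.4). We do not claim smaller polynomial degrees in every dimension.

**The guarantee remains statistical.** As in the original theorem, costs are counted in exact real arithmetic, and no efficient training algorithm is asserted.

## Appendix A Transformer Construction and Approximation

### A.1 ReLU interpolation

**Lemma A.1.** *Give a box in $\mathbb R^k$ a product grid, equally spaced in each coordinate. There are functions $\phi_v\ge0$, indexed by the nodes, with $\sum_v\phi_v\le1$ on $\mathbb R^k$. Each is an affine rescaling followed by a ReLU network depending only on $k$. At any point of the box, the interpolant $\mathcal IG=\sum_vG(v)\phi_v$ of a function $G$ is a convex combination of its values at the corners of a cell containing that point.*

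*Proof.* Rescale so that the nodes are the integer points of the box. Round $s\in\mathbb R^k$ to $(\lfloor s_i+\omega\rfloor)_i$, using a single uniform $\omega\in[0,1)$. Each coordinate goes to $\lfloor s_i\rfloor$ or $\lceil s_i\rceil$. The result is $v$ exactly when $v_i-s_i\le\omega<1+v_i-s_i$ for all $i$, which has probability
$$\phi_v(s)=\Big(1-\max_i(s_i-v_i)_+-\max_i(v_i-s_i)_+\Big)_+.$$
This is a ReLU network because $\max(a,b)=a+(b-a)_+$. ∎

### A.2 The Transformer class

Put
$$K=n+R/t_0,\qquad \kappa=\varepsilon\sqrt{t_0/A},\qquad m=\lceil(K/\kappa)^{1/\gamma}\rceil,\qquad \Gamma_k=\{0,\tfrac1m,\dots,1\}^k.$$
The grid $\Gamma_0$ has one node, with $\phi\equiv1$.

Let $\mathcal B=[-R-1,R+1]^{d_z}\times[t_0,T]$. The known maps $F$ on $\mathcal B$ and $V$ on $[0,1]^{d_z}\times\mathcal B$ have polynomially bounded values and derivatives, since $\sigma_t^2\ge t_0$. Lemma A.1 thus gives fixed networks $\hat F$ and $\hat V$ with errors at most $\kappa$ and $\varepsilon/\sqrt A$ on these boxes. Their sizes, coefficients, global bounds and global Lipschitz constants are polynomial.

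Tokens have five slots, of total dimension $D=|\Gamma_{d_\theta}|+|\Gamma_{d_x}|+3d_z+2$. There is one latent token for each of the $J=(m+1)^{d_\theta+d_z}$ pairs $(\theta,y)\in\Gamma_{d_\theta}\times\Gamma_{d_z}$. In the table, $v$ ranges over $\Gamma_d$, $x'$ ranges over $\Gamma_{d_x}$, and $e_\theta$ is a coordinate vector.

| Token | Slot 1 | Slot 2 | Slot 3 | Slot 4 | Slot 5 |
|---|---|---|---|---|---|
| Context $i$ | $\big(\sum_v a_{\theta,v}\phi_v(c_i)\big)_\theta$ | $0$ | $0$ | $0$ | $0$ |
| Query | $0$ | $(\phi_{x'}(x))_{x'}$ | $\hat F(z,t)$ | $0$ | $\mathrm{proj}_{\mathcal B}(z,t)$ |
| Latent $(\theta,y)$ | $e_\theta$ | $(b_{\theta,x',y})_{x'}$ | $(y,\lVert y\rVert^2)$ | $y$ | $0$ |
| Null | $0$ | $0$ | $0$ | $0$ | $0$ |

Projection onto a box is one ReLU layer. The query attends to the context tokens in block 1 and to the latent tokens in block 2. All other tokens attend to the null token and so never change. The query also serves as the output token: we apply $\hat V$ to its slots 4 and 5, and then $\mathrm{clip}_R$. To have exactly four blocks, append two in which every token attends to the null token.

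The trainable parameters are the encoder coefficients $a$, the prior logits $b$ and all entries of the eight attention matrices. Thus
$$N_{\rm par}=2(m+1)^{d_\theta+d}+8D^2.$$
The class $\mathcal F$ is obtained by letting each range over $[-B,B]$, with $B$ chosen next. Its parameter count, storage and forward-pass cost are polynomial by construction.

### A.3 Approximation and covering

**Proposition A.2 (Uniform approximation).** *There is a polynomial $B$ such that, for every model, some $f_0=\mathrm{clip}_R\circ f_0^{\rm raw}$ in $\mathcal F$ satisfies*
$$\|f_0^{\rm raw}(z,t,h)-f^\star(z,t,h)\|\lesssim\varepsilon/\sqrt A\qquad\text{for all }h\text{ and all }(z,t)\in\mathcal B.$$

*Proof.* Let $\bar w$ be $w$ rounded down to the grid, and let $(\pi_w)$ be the image of $\nu$ under this rounding. At a grid point $w=(\theta,y)$, define
$$\hat\ell(w)=\sum_{i=1}^n\mathcal I[\log g_\theta](c_i)+\mathcal I[\log g_\theta(\cdot,y)](x)+\big\langle\hat F(z,t),(y,\|y\|^2)\big\rangle.$$
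The log density is bounded and jointly $\gamma$-Hölder, and $\|F\|\lesssim R/t_0$ on $\mathcal B$. Hence, for a constant $C_0$ and every $w\in[0,1]^{d_\theta+d_z}$,
$$|\ell(w)|,\ |\hat\ell(\bar w)|\le C_0K,\qquad |\hat\ell(\bar w)-\ell(w)|\lesssim Km^{-\gamma}+\kappa\le2\kappa.\tag{7}$$

**Choice of parameters.** Take the floor $\zeta=\kappa e^{-2C_0K}/J$, and set
$$a_{\theta,v}=\log g_\theta(v),\qquad b_{\theta,x',y}=\log(\pi_{\theta,y}+\zeta)+\log g_\theta(x',y).$$
In both blocks, let $W_K=W_O=I$. In block 1, let $W_Q=0$ and $W_V=nI$. In block 2, let $W_Q=\sqrt D\,I$, and let $W_V$ project onto slot 4. All entries are bounded by
$$B=n+D+\log\frac{2L_\beta}{\underline p\,\zeta},$$
which is polynomial and does not depend on the model.

Block 1 adds the sum of the context tokens to the query. In block 2, the logit of latent token $w$ is then $\log(\pi_w+\zeta)+\hat\ell(w)$. So slot 4 of the query becomes $\hat\mu=\hat S(y)/\hat S(1)\in[0,1]^{d_z}$, where
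$$\hat S(\psi)=\sum_w(\pi_w+\zeta)e^{\hat\ell(w)}\psi(w)=\int e^{\hat\ell(\bar w)}\psi(\bar w)\,\nu(dw)+\zeta\sum_we^{\hat\ell(w)}\psi(w).$$

**Error.** Put $S(\psi)=\int e^\ell\psi\,d\nu$, so that $\mu=S(y)/S(1)$ by (6). Let $\psi$ be $1$ or a coordinate of $y$. By (7) and $1/m\le\kappa\le1$, the integral above differs from $S(\psi)$ by $O(\kappa)S(1)$. The floor term is at most
$$\zeta Je^{C_0K}=\kappa e^{-C_0K}\le\kappa S(1).$$
Consequently
$$\|\hat\mu-\mu\|=\frac{\big\|\hat S(y)-S(y)-\hat\mu\,(\hat S(1)-S(1))\big\|}{S(1)}\lesssim\kappa.$$
Finally, $f_0^{\rm raw}=\hat V(\hat\mu,z,t)$ and $f^\star=V(\mu,z,t)$. Since $V$ is $t_0^{-1/2}$-Lipschitz in its first argument, they differ by at most $\varepsilon/\sqrt A+O(\kappa/\sqrt{t_0})\lesssim\varepsilon/\sqrt A$. ∎

**Lemma A.3 (Covering).** *In the supremum norm over all inputs, $\mathcal F$ has an $\varepsilon^3$-net $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\lesssim N_{\rm par}\log(en/\varepsilon)$.*

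*Proof.* Since $\phi_v\ge0$ and $\sum_v\phi_v\le1$, the initial token entries are polynomially bounded and $1$-Lipschitz in the parameters for the maximum norm, uniformly over inputs. The output is obtained from the tokens and parameters by a bounded number of matrix products, sums and softmaxes, followed by $\hat V$ and $\mathrm{clip}_R$. On arrays of polynomial size and magnitude, each of these operations has polynomial output and a polynomial Lipschitz constant. The same is therefore true of their composition. A grid in $[-B,B]^{N_{\rm par}}$ with polynomially many points per coordinate gives the net. ∎

## Appendix B Score Learning from Independent Episodes

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). If $|X|\le b$, the mean of $N$ independent copies is within $\sqrt{2s\,\mathbb EX^2/N}+bs/N$ of $\mathbb EX$ with probability at least $1-2e^{-s}$.

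**Proposition B.1.** *If $\varepsilon_{\rm opt}\lesssim\varepsilon^2$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\lesssim\varepsilon^2+T^2\,\frac{N_{\rm par}\log(en/\varepsilon)+\log(2/\delta)}{N}.$$

*Proof.* Evaluate all functions at $(Z_\tau,\tau,H_n)$, so that $\mathcal E(f)=A\,\mathbb E\|f-f^\star\|^2$. Let $Y=\mathrm{clip}_R(-\xi)$ and $\bar f=\mathbb E[Y\mid Z_\tau,\tau,H_n]$. By (2) and Jensen's inequality,
$$\mathbb E\|\bar f-f^\star\|^2\le\mathbb E\big[\|\xi\|^2\mathbf 1_{\{\|\xi\|>R\}}\big]\le e^{-R^2/4}\,\mathbb E\big[\|\xi\|^2e^{\|\xi\|^2/4}\big]\lesssim\varepsilon^4.\tag{8}$$
Because $\|\bar f\|\le R$, clipping cannot increase the distance to $\bar f$. When $\|\xi\|\le R$, we have $(Z_\tau,\tau)\in\mathcal B$, so Proposition A.2 gives $\|f_0-\bar f\|\lesssim\varepsilon/\sqrt A+\|f^\star-\bar f\|$. Otherwise $\|f_0-\bar f\|\le2R\le2\|\xi\|$. Thus (8) yields
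$$A\,\mathbb E\|f_0-\bar f\|^2\lesssim\varepsilon^2+A\varepsilon^4\lesssim\varepsilon^2.\tag{9}$$

For $f\in\mathcal F$, let $L_f=\|f-Y\|^2-\|\bar f-Y\|^2$. Then
$$\mathbb EL_f=\mathbb E\|f-\bar f\|^2,\qquad |L_f|\le4R\|f-\bar f\|\le8R^2,\qquad \mathbb EL_f^2\le16R^2\,\mathbb EL_f.$$
Apply Bernstein's inequality to each member of $\mathcal F_0$ with $s=\log(2|\mathcal F_0|/\delta)$, and split the square root by the arithmetic–geometric mean inequality. Replacing $f$ by its nearest net point changes $L_f$ by at most $4R\varepsilon^3$. So with probability at least $1-\delta$, the empirical mean $\hat{\mathbb E}$ satisfies
$$|\hat{\mathbb E}L_f-\mathbb EL_f|\le\tfrac12\mathbb EL_f+C\big(R^2s/N+R\varepsilon^3\big)\qquad\text{for all }f\in\mathcal F.$$
Use this for $\hat f$ and $f_0$ in the inequality $\hat{\mathbb E}L_{\hat f}\le\hat{\mathbb E}L_{f_0}+\varepsilon_{\rm opt}/A$. It gives
$$A\,\mathbb E\|\hat f-\bar f\|^2\lesssim A\,\mathbb E\|f_0-\bar f\|^2+\varepsilon_{\rm opt}+AR^2s/N+AR\varepsilon^3.$$
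Now apply (8), (9) and Lemma A.3, together with $AR^2\lesssim T^2$ and $AR\varepsilon^3\lesssim\varepsilon^2$. ∎

Minimizing over the finite set $\mathcal F_0$ gives a measurable estimator with gap at most $4AR\varepsilon^3\lesssim\varepsilon^2$. An admissible learning rule therefore exists.

## Appendix C Reverse Sampling and Posterior-Predictive Generation

In the first two subsections we fix the prompt $h$ and the learned function $\hat f$. We omit $h$ from the notation and write $P_t$ for the law of $Z_t$.

### C.1 One reverse step

The Gaussian log-Sobolev inequality (Gross, 1975) states that a probability measure $Q$ with smooth positive density $G$ relative to $\mathcal N(a,vI)$ satisfies
$$\mathrm{KL}\big(Q\,\|\,\mathcal N(a,vI)\big)\le\frac v2\,\mathbb E_Q\|\nabla\log G\|^2.\tag{10}$$
Write $f_t^\star=f^\star(Z_t,t)$ and $\hat f_t=\hat f(Z_t,t)$, and put
$$\Phi_t=\mathbb E\|f_t^\star\|^2,\qquad e_t=\mathbb E\|\hat f_t-f_t^\star\|^2.$$
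By (2) and Jensen's inequality, $0\le\Phi_t\le d_z$.

**Lemma C.1.** *Let $t_0\le r<t\le T$ with $u(t)-u(r)\le\eta\le1/2$. Let $Q(\cdot\mid z)$ be the Gaussian transition (3) from time $t$ to time $r$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_r\mid Z_t)\,\|\,Q(\cdot\mid Z_t)\big)\le4\eta\,(\Phi_r-\Phi_t+4\eta d_z+e_t).$$

*Proof.* Put
$$\Delta=t-r,\qquad v=e^{2\Delta}-1,\qquad \rho=e^{-\Delta}\frac{\sigma_r}{\sigma_t},\qquad \lambda=\frac{2}{e^\Delta+1}\frac{\sigma_r}{\sigma_t}\in[\rho,1].$$
Since $\rho^2=(e^{2r}-1)/(e^{2t}-1)\ge e^{-2\eta}$, we have
$$1-\rho^2\le2\eta,\qquad v/\sigma_r^2=\rho^{-2}-1\le4\eta.$$

The forward transition is $e^\Delta Z_t=Z_r+\sqrt v\,\xi'$, with $\xi'$ standard Gaussian and independent of $Z_r$. Given $Z_t=z$, the density of $Z_r$ at $y$ is thus proportional to
$$p_r(y)\exp\big(-\|y-e^\Delta z\|^2/(2v)\big).$$
The Gaussian $Q(\cdot\mid z)$ also has covariance $vI$, so the quadratic terms cancel in the log ratio of the two densities. The gradient of this log ratio is
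$$\nabla\log p_r(y)-\frac{2(e^\Delta-1)}{v\sigma_t}\hat f(z,t)=\frac{f^\star(y,r)-\lambda\hat f(z,t)}{\sigma_r}.$$
By (10), the expected divergence is at most
$$\frac{v}{2\sigma_r^2}\,\mathbb E\|f_r^\star-\lambda\hat f_t\|^2\le4\eta\,\big(\mathbb E\|f_r^\star-\lambda f_t^\star\|^2+e_t\big).$$

The density of $e^\Delta Z_t$ is the convolution of $p_r$ with $\mathcal N(0,vI)$. Differentiate it, placing the derivative on $p_r$, whose gradient is bounded. This gives
$$\mathbb E[\nabla\log p_r(Z_r)\mid Z_t]=e^{-\Delta}\nabla\log p_t(Z_t),$$
that is, $\mathbb E[f_r^\star\mid Z_t]=\rho f_t^\star$. Hence
$$\mathbb E\|f_r^\star-\lambda f_t^\star\|^2=\Phi_r+(\lambda^2-2\lambda\rho)\Phi_t\le\Phi_r+(1-2\rho^2)\Phi_t\le\Phi_r-\Phi_t+4\eta d_z.\qquad∎$$

### C.2 Early stopping

**Lemma C.2.** *Uniformly in the prompt, $\mathrm{TV}(P_{t_0},P_0)\lesssim\varepsilon$.*

*Proof.* The density $p(y)$ of $P_0$ is proportional to $\int g_\theta(x,y)\,\Pi(d\theta\mid c_{1:n})$, with normalizer at least $\underline p$. It is therefore bounded and $\gamma$-Hölder on the cube, with uniform constants. Extend it by zero.

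Fix $\xi$ and let $\Psi(y)=\alpha_{t_0}y+\sigma_{t_0}\xi$. This map moves points of the cube by at most $s=t_0\sqrt{d_z}+\sqrt{2t_0}\,\|\xi\|$. A change of variables gives
$$\mathrm{TV}\big(\mathrm{Law}(\Psi(Z_0)),P_0\big)=\int\big(p-\alpha_{t_0}^{d_z}\,p\circ\Psi\big)_+\le d_zt_0+\int_{[0,1]^{d_z}}|p-p\circ\Psi|.$$
The last integrand is $O(s^\gamma)$ wherever $\Psi(y)$ lies in the cube. The remaining points are within distance $s$ of the boundary, so their volume is at most $\min\{1,2d_zs\}\lesssim s^\gamma$. Average over $\xi$, using convexity of TV and $\mathbb Es^\gamma\lesssim t_0^{\gamma/2}=\varepsilon$. ∎

### C.3 Proof of Theorem 3.1

Fix $\hat f$, the prompt and the shift $\omega$. Since $u'\ge1$, we have $t_M\ge T-1/2\ge1$. Convexity of KL, the Gaussian KL formula and $\|Z_0\|^2\le d_z$ give
$$\mathrm{KL}\big(P_{t_M}\,\|\,\mathcal N(0,I)\big)\le-\frac{d_z}{2}\log(1-e^{-2t_M})\lesssim\varepsilon^2.$$
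Both $(Z_{t_M},\dots,Z_{t_0})$ and $(\hat Z_M,\dots,\hat Z_0)$ are Markov chains. Apply data processing, the KL chain rule and Lemma C.1. The differences of $\Phi$ telescope, leaving
$$\mathrm{KL}\big(P_{t_0}\,\|\,\mathrm{Law}(\hat Z_0\mid\omega)\big)\le C\varepsilon^2+4\eta d_z+16M\eta^2d_z+4\eta\sum_{j=1}^Me_{t_j}.$$
Each $u(t_j)$ is uniform on $((j-1)\eta,j\eta)$, so
$$\mathbb E_\omega\Big[\eta\sum_{j=1}^Me_{t_j}\Big]=\int_0^Ae_{u^{-1}(s)}\,ds=\int_{t_0}^Te_t\,\frac{dt}{\sigma_t^2}.$$
Averaged over $\omega$ and the prompt, the divergence is therefore $O(\varepsilon^2+A^2/M+\mathcal E(\hat f))$.

Projection onto the cube fixes $P_0$ and contracts TV. Convexity of TV, the inequalities of Pinsker and Jensen, and Lemma C.2 now give
$$\mathbb E\,\mathrm{TV}\big(\hat P(\cdot\mid H_n),P(\cdot\mid H_n)\big)\lesssim\varepsilon+\sqrt{\mathcal E(\hat f)}+\frac A{\sqrt M}.$$
Proposition B.1 and $A\lesssim T=\log(e/\varepsilon)$ give the stated bound. The size claims were established in Appendix A.2. ∎

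### C.4 Scalar sample-only complexity

Take $d_x=0$, $d_z=d_\theta=\beta=\beta_\theta=1$, $\delta=1/n$ and $\varepsilon=\sqrt{\log n/n}$. We suppress logarithmic factors and, like Fu et al., count nonzero coefficients and sparse operations.

The quantities $t_0^{-1}$, $K$ and $\kappa^{-1}$ have order $n$. Hence $m$ and $D$ have order $n^2$, while $J$ and $N_{\rm par}$ have order $n^4$. The derivatives of $F$ in $(z,t)$ have orders $(n,n^2)$, so $\hat F$ needs $n^2\times n^3$ nodes. Those of $V$ have orders $(n^{1/2},n^{1/2},n^{3/2})$, so $\hat V$ needs $n\times n\times n^2$ nodes.

Encoding the context costs $nm^2$, which has order $n^5$. Each latent token has at most five nonzero entries. If we form $W_K^\top W_Qq$ first and apply $W_V$ and $W_O$ after averaging, attention costs $O(D^2+nD+J)$.

Storage and forward-pass cost are thus $\widetilde O(n^5)$. By (5), it suffices to take $M=\widetilde O(n)$ steps and $N=\widetilde O(n^5)$ episodes, compared with $\widetilde O(n^6)$ episodes in Fu et al.

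## Appendix D Finite-Prompt Task Uncertainty

### D.1 Upper bound in Theorem 3.2

Let $\mathsf h$ denote differential entropy. It is finite here because all densities are bounded above and below. The quantities
$$I_j:=I(\Theta;U_{j+1}\mid U_{1:j})=\mathsf h(U_{j+1}\mid U_{1:j})-\mathsf h(U_1\mid\Theta)$$
are nonincreasing, since the examples are exchangeable and conditioning reduces entropy.

Let $\bar\Theta$ be $\Theta$ rounded down to mesh $1/k$, where $k=\lceil n^{1/(2\gamma)}\rceil$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(g_\Theta\|g_{\bar\Theta})\lesssim k^{-2\gamma}\le1/n$. The chain rule and the variational upper bound on mutual information then give
$$(n+1)I_n\le I(\Theta;U_{1:n+1})=I(\bar\Theta;U_{1:n+1})+I(\Theta;U_{1:n+1}\mid\bar\Theta)\le d_\theta\log(k+1)+(n+1)\,\mathbb E\,\mathrm{KL}(g_\Theta\|g_{\bar\Theta})\lesssim\log n.$$
By the inequalities of Pinsker and Jensen and the chain rule once more,
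$$2\mathcal R_n(P)^2\le I(\Theta;Z_0\mid U_{1:n},X_\star)\le I_n\lesssim\frac{\log n}{n}.\qquad∎$$

### D.2 Lower bound in Theorem 3.2

We use the hard family of Fu et al. Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. Put
$$b=\int\psi^2\in(0,1],\qquad k=\lfloor\tfrac14\log_2n\rfloor,\qquad a=\tfrac14\sqrt{k/n}.$$
The functions $\psi_j(z)=\psi(kz_1-j+1)$, $1\le j\le k$, have disjoint supports. For $v\in[-1,1]^k$, let $P_v$ have density $p_v=1+a\sum_jv_j\psi_j$.

Let $s\mapsto v(s)$, $s\in[0,1]$, be a piecewise linear path visiting the $2^k$ sign vectors at equally spaced times. Set $g_\theta(x,z)=p_{v(\theta_1)}(z)$, and choose $\Pi$ so that $v(\Theta_1)$ is uniform on the sign vectors. Then
$$\|g_\theta-1\|_{C^\beta}\lesssim ak^{\lceil\beta\rceil},\qquad \|g_\theta-g_{\theta'}\|_\infty\le a2^{k+1}|\theta_1-\theta_1'|.$$
Both $ak^{\lceil\beta\rceil}$ and $a2^{k+1}$ tend to zero. Since $L_\beta>1$, $\underline p<1$ and $H_\theta>0$, Assumption 3.1 holds for large $n$.

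Fix a kernel $Q$ and put $q_j=\int\psi_j\,dQ(\cdot\mid H_n)$. Every signed sum of the $\psi_j$ is bounded by one, and $\int\psi_j\,dP_v=abv_j/k$. Therefore
$$2\,\mathrm{TV}\big(Q(\cdot\mid H_n),P_v\big)\ge\sum_{j=1}^k|q_j-abv_j/k|.\tag{11}$$

Suppose the sign vectors $v,v'$ differ only in coordinate $j$. The inputs are independent of the task and the outputs, so the two prompt laws have KL divergence at most
$$n\int\frac{(p_v-p_{v'})^2}{p_{v'}}\le\frac{8na^2b}{k}\le\frac12.$$
By Pinsker's inequality, the minimum of their densities has mass at least $1/2$. Integrating the triangle inequality against this minimum gives
$$\mathbb E_v|q_j-abv_j/k|+\mathbb E_{v'}|q_j-abv'_j/k|\ge ab/k.$$
Under the uniform prior, each summand in (11) thus has mean at least $ab/(2k)$. Hence $\mathcal R_n(Q)\ge ab/4\gtrsim\sqrt{\log n/n}$. ∎

### D.3 Proof of Corollary 3.3

Insert Theorems 3.1 and 3.2 into (1) to obtain the high-probability bound. Since TV is at most one, the failure event adds at most $\delta=1/n$ to the expected risk.

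For the lower bound, fix the model of Appendix D.2. Training is independent of the test episode, so every completed run of any learning rule yields a kernel $Q$ to which that bound applies. Averaging over training preserves it. ∎
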